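# Predicting synaptic connections from small recordings of optimized or typical mean-field networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization and ensemble modeling both turn neuronal responses into predictions about synapses. It has been unclear when predictions from a small recording must resemble the network that was recorded. Here we prove a guarantee for recurrent networks that perform an unknown task. We assume a known transfer function, bounded rates, a stability margin, and a task loss that is Lipschitz in the responses. We also assume mean-field weights, of order $1/K$ for $K$ potential inputs per neuron. The experiment records a target neuron and $M$ randomly chosen potential inputs during $P$ random stimuli, with noise variance $\sigma^2\le1$.

Suppose that synapses carry a known, strongly convex cost of bounded average, and that no weight change in a fixed neighborhood improves loss plus cost by more than order $\varepsilon$. Then one convex program recovers the weights from the recorded inputs with mean squared error $O(\varepsilon+P^{-1}+(\sigma^2/P)^{1/3}+M^{-1/2})$, averaged over targets and with weights in units of $1/K$. The bound is independent of the network size $N$ and of correlations between patterns. None of its terms can be improved in the worst case.

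We then drop optimality. Draw the synapses independently from a known prior, such as a binary one, and condition on adequate performance at a bounded information cost per synapse. For $K\gg\log N$ and most performance criteria, a typical stable network in this ensemble is a near-optimal network plus nearly independent fluctuations, with entropy acting as the cost. The same program recovers the near-optimal part. Recordings of every neuron with Gaussian noise cannot appreciably predict the remainder until the number of trials is of order $\sigma^2K$.

## I. INTRODUCTION

Neuroscientists would like to read the wiring of a circuit from its activity. The basic obstacle is one of counting. A neuron has thousands of potential inputs, while an experiment presents few stimuli and usually records a small fraction of those inputs. Many weight vectors therefore fit the data. Unrecorded neurons and strong correlations can also bias inferred connections systematically [1,2].

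Two principles are commonly used to choose among the possible networks. One holds that biological circuits are nearly optimal. The other holds that they are merely good enough, and studies the ensemble of networks that work. Biswas and Fitzgerald [3] described the weights that reproduce given steady states of a threshold-linear network. Biswas, Li, Chalyshkan, Kubo, and Fitzgerald [4] then showed that both principles can be applied through one constrained minimization, governed by a metric built from the activity patterns. Their calculation assumes that every neuron is recorded without noise. They caution that optimization-based predictions are strongly biased when data are scarce, and they leave open how much data would suffice.

Related results do not settle this question. At an exact optimum of a feedforward network with weight decay, the weights follow from the activations of all neurons on the entire training set [5]. Learning theory bounds the error of regularized linear regression, but it assumes that the unknown weights are suitably aligned with the inputs [6,7]. Statistical mechanics has been used to calculate probable connectivities when the task is specified [8–10].

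Here we show that either principle makes connectivity predictable from a recording whose size does not grow with the network. We consider stable networks with bounded rates, mean-field weights, and a Lipschitz task loss. The experimenter must know the transfer function and the synaptic cost or prior, but not the task. For near-optimal networks we determine the best worst-case error up to constant factors (Theorems 1 and 2). For random networks conditioned on adequate performance, we prove under a regularity condition on the criterion that a typical member fluctuates around a near-optimal network. The same rule recovers that network (Theorem 3). In this setting, optimization and ensemble modeling thus agree in their predictions as well as in their calculations.

Our argument rests on three observations. First, a stable, efficient network cannot contain expensive weights that barely affect its activity, whatever its task may be. The resulting inequality is known in inverse problems as a variational source condition [11]. Here it is derived rather than assumed. Second, this inequality makes each weight approximately a function of the presynaptic tuning curve. That function depends on other neurons and stimuli only through averages, which can be estimated by sampling, much as in random feature regression [12]. Third, the good-enough networks fall into relatively few classes with similar responses, and entropy forces the mean of each probable class to obey the same inequality. This step adapts conditioning and covering arguments from large deviation theory [13–16], especially those of Austin [15] and of Cook and Dembo [16].

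We begin in Section II with a toy problem and state the general problem in Section III. Section IV derives predictions from the source condition. Sections V and VI treat optimized and good-enough networks. Sections VII and VIII are the Discussion and Methods.

## II. A SIMPLE ILLUSTRATIVE PROBLEM

Consider one threshold-linear neuron and one stimulus. Half of its $K$ potential inputs have rate $z_j=1$, and the rest are silent. Its drive is $K^{-1}\sum_jw_jz_j$, and its task is to respond at rate at least $r$. When $K$ is large, this says almost nothing about any one weight.

If the neuron minimizes $\sum_jw_j^2$, then $w_j=2rz_j$. Suppose instead that each synapse is present ($w_j=1$) with prior probability $p$, where $p<2r<1$, and that we condition on success. For large $K$, active inputs connect with probability close to $2r$, and silent inputs with probability $p$. These probabilities also solve an optimization problem. They are the cheapest successful weights when the cost is the relative entropy

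$$\psi(v)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}.$$

In both cases, the prediction for a synapse depends only on the presynaptic rate, the postsynaptic rate, and the fraction of active inputs. A small sample reveals that fraction.

The general case adds three difficulties. Most stimuli are never shown. The task need not prescribe the response of any individual neuron. And in a recurrent network, the presynaptic rates themselves depend on the weights.

## III. GENERAL PROBLEM

### A. Networks, costs, and tasks

Consider $N\ge2$ neurons and a stimulus $s$ drawn from an arbitrary distribution. Input neurons, which may include bias units, have prescribed rates $z_j(s)\in[0,1]$. The index $i$ will always run over the remaining, driven neurons. Each has a pool $\mathcal A_i$ of $K$ potential presynaptic partners, and no neuron lies in more than $K$ pools. The choice $K=N$ permits all connections. The steady state obeys

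$$z_i(s)=y_i(s)=\Phi\big((Wz)_i(s)\big),\qquad (Wz)_i=\frac1K\sum_{j\in\mathcal A_i}w_{ij}z_j. \tag{1}$$

The transfer function $\Phi$ is known, nondecreasing, and 1-Lipschitz. The main example is $\Phi(u)=\max(u,0)$. If Eq. (1) has several solutions, we fix one as the response. We write $z_V,y_V$ for the response with other weights $V$. All sets and functions are assumed measurable.

With $n=NK$, we measure weights and responses by

$$\|V\|^2=\frac1n\sum_{i,j}v_{ij}^2,\qquad \langle f\rangle=\mathbb E_s\frac1N\sum_if_i(s),\qquad \|f\|^2=\langle f^2\rangle .$$

Let $\|V\|_{\rm op}$ be the largest singular value of the matrix $(v_{ij}/K)$. Then $\|Vz\|\le\|V\|_{\rm op}$ when the rates lie in $[0,1]$.

The synaptic cost is

$$\Psi(V)=\frac1n\sum_{i,j}\psi_{ij}(v_{ij}).$$

Each $\psi_{ij}:\mathbb R\to[0,\infty]$ is known, lower semicontinuous, and zero at some point of $[-1,1]$. It is strongly convex, meaning that $\psi_{ij}(v)-v^2/2$ is convex. Infinite values can impose Dale's law or forbid a connection. We call $V$ *admissible* if $\Psi(V)<\infty$.

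We assume either that $K\ge N/2$ or that all admissible weights lie in $[-1,1]$. For admissible $U$ and $V$, it follows that

$$\|V\|\le1+\sqrt{2\Psi(V)},\qquad \|U-V\|_{\rm op}\le\max\big(\sqrt2\,\|U-V\|,\,2\big). \tag{2}$$

The first bound comes from strong convexity. The second comes from the Frobenius norm when $K\ge N/2$, and from row and column sums otherwise.

A *task* is any loss on responses satisfying $|\mathcal L(y)-\mathcal L(y')|\le L\|y-y'\|$. The mean absolute error of a behavior read out from population averages is an example. We write $\mathcal L(V)=\mathcal L(y_V)$, and set $\mathcal L(V)=\infty$ if $V$ has no response.

An admissible network $W$ is *robust* if its rates lie in $[0,1]$ and every admissible $V$ with $\|V-W\|_{\rm op}\le\rho$ has a response satisfying

$$\|y_V-y\|\le G\,\|\Phi(Vz)-y\|. \tag{3}$$

In words, recurrence amplifies the direct effect of a weight change by at most $G$. The Methods verify Eq. (3) for layered networks and for a class of recurrent networks that allows strong inhibition.

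We fix positive constants $\rho\le1$, $G$, $L$, $\lambda$, and $B$, where the last two will be a price and a bound for the synaptic cost. We set $R=LG/\lambda$. Throughout, $C$ denotes constants that depend only on these five numbers.

### B. Recordings and the prediction rule

For a target neuron $i$, draw stimuli $s_1,\dots,s_P$ and uniformly random members $j_1,\dots,j_M$ of its pool, all independently. We measure

$$X_{\mu m}=z_{j_m}(s_\mu)+\xi_{\mu m},\qquad Y_\mu=y_i(s_\mu)+\xi_\mu .$$

Given the draws, the noise terms are independent, with mean zero and variance at most $\sigma^2\le1$. Targets with the same pool may share a sample.

All operations on sampled vectors use averages. Thus $(Xv)_\mu=M^{-1}\sum_mX_{\mu m}v_m$ and $(X^*a)_m=P^{-1}\sum_\mu X_{\mu m}a_\mu$. Likewise, $v\cdot v'$ is the average of the products of components, and $|v|^2=v\cdot v$.

Let $A(u)=\int_0^u\Phi$. For a parameter $\eta>0$, we predict the $M$ weights by

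$$\widehat w_i=\operatorname*{arg\,min}_{v\in\mathbb R^M}\ \frac1M\sum_m\psi_{ij_m}(v_m)+\frac1{\eta P}\sum_\mu\Big[A\big((Xv)_\mu\big)-Y_\mu(Xv)_\mu\Big]. \tag{4}$$

The second term is the matching loss of Ref. [17]. It is convex, and it does not require us to decide which noisy responses are truly zero. The minimizer is unique and satisfies

$$(X^*\widehat a)_m\in\partial\psi_{ij_m}(\widehat w_{im}),\qquad \widehat a=\frac{Y-\Phi(X\widehat w_i)}\eta, \tag{5}$$

where $\partial$ denotes the subdifferential.

For threshold-linear neurons with cost $v^2/2$ and positive fitted drives, Eq. (5) gives

$$\widehat w_{im}=\sum_\mu X_{\mu m}\big[(\gamma+P\eta I)^{-1}Y\big]_\mu,\qquad \gamma^{\mu\nu}=\frac1M\sum_mX_{\mu m}X_{\nu m},$$

with the ordinary matrix product inside the brackets. This is the minimum-norm formula of Ref. [4], with its metric regularized and estimated from a sample of neurons.

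We compare the prediction with a weight array $U$ through

$$\mathcal E(U)=\mathbb E\,\frac1{NM}\sum_{i,m}(\widehat w_{im}-u_{ij_m})^2,$$

where the expectation is over the experiment. The size of the experiment will enter through

$$\eta_0=\max\Big\{\frac1P,\ \Big(\frac{\sigma^2}P\Big)^{1/3},\ \frac1{\sqrt M}\Big\}.$$

For scale, the root-mean-square weight onto a threshold-linear neuron is at least its peak rate. A small $\mathcal E$ is therefore a small relative error when peak rates are of order one.

## IV. STRUCTURAL PREDICTIONS FOR EFFICIENT WEIGHTS

In this section we show that Eq. (4) recovers any weights that explain the activity without waste. We allow these weights, $\overline W$, to differ from the actual weights $W$, as they will in Section VI.

**Proposition.** *Let $W$ generate rates $z$ in $[0,1]$, and let $\eta_0\le\eta\le1$ and $\varepsilon\ge0$. Suppose that $\Psi(\overline W)\le C$, that $\|\overline W-W\|_{\rm op}\le\eta$, and that*

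$$\Psi(\overline W)\le\Psi(V)+R\,\|\Phi(Vz)-y\|+\varepsilon \tag{6}$$

*for all admissible $V$ with $\|V-\overline W\|_{\rm op}\le\rho/2$. Then $\mathcal E(\overline W)\le C(\varepsilon+\eta)$.*

We first solve the problem with unlimited data and then account for sampling.

### A. All neurons and all stimuli

Define $b(u',u)=A(u')-A(u)-\Phi(u)(u'-u)$. Because $A$ is convex with a 1-Lipschitz derivative,

$$\tfrac12\big(\Phi(u')-\Phi(u)\big)^2\le b(u',u)\le\tfrac12(u'-u)^2. \tag{7}$$

Up to an additive constant, the unlimited-data version of Eq. (4) is

$$J(V)=\Psi(V)+\eta^{-1}\langle b(Vz,Wz)\rangle .$$

Let $W^\circ$ be its minimizer, and put $\omega=J(\overline W)-J(W^\circ)$.

By Eq. (7), $J(\overline W)\le\Psi(\overline W)+\eta/2$. Hence $\Psi(W^\circ)\le C$, and Eq. (2) bounds both $\|W^\circ\|$ and $\|W^\circ-\overline W\|_{\rm op}$ by $C$. We can therefore choose $t\in[1/C,1]$ so that $V=\overline W+t(W^\circ-\overline W)$ is within $\rho/2$ of $\overline W$.

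Convexity gives $J(V)\le J(\overline W)-t\omega$. On the other hand, Eqs. (6) and (7) and the inequality $Rx\le\eta R^2/2+x^2/(2\eta)$ give

$$J(\overline W)\le J(V)+\varepsilon+\eta(R^2+1)/2 .$$

Together these imply

$$\omega\le C(\varepsilon+\eta). \tag{8}$$

The optimality condition for $W^\circ$ is

$$q_{ij}\equiv\mathbb E_s[\alpha_i(s)z_j(s)]\in\partial\psi_{ij}(w^\circ_{ij}),\qquad \alpha=\frac{y-\Phi(W^\circ z)}\eta. \tag{9}$$

Each weight is thus set by the overlap of the presynaptic tuning curve with a function $\alpha_i$ belonging to the target. Expanding $J$ around $W^\circ$ and using strong convexity gives

$$\omega\ge\tfrac12\|\overline W-W^\circ\|^2+\eta^{-1}\langle b(\overline Wz,W^\circ z)\rangle .$$

Since $\|y-\Phi(\overline Wz)\|\le\eta$, Eq. (7) yields $\eta\|\alpha\|\le\eta+\sqrt{2\eta\omega}$. We conclude that

$$\|\overline W-W^\circ\|^2\le2\omega,\qquad \|\alpha\|^2\le2+4\omega/\eta. \tag{10}$$

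### B. Sampled neurons and stimuli

Fix a target $i$, and restrict the unlimited-data solution to its sample:

$$v_m=w^\circ_{ij_m},\quad q_m=q_{ij_m},\quad u_\mu=(W^\circ z)_i(s_\mu),\quad a_\mu=\frac{Y_\mu-\Phi(u_\mu)}\eta=\alpha_i(s_\mu)+\frac{\xi_\mu}\eta .$$

These quantities would solve Eq. (5) if the two residuals

$$e_1=X^*a-q,\qquad e_2=Xv-u$$

were zero. Put $r=\widehat w_i-v$ and $p=\Phi(X\widehat w_i)-\Phi(u)$, so that $\widehat a-a=-p/\eta$. The assumptions on $\Phi$ give $p\cdot(X\widehat w_i-u)\ge|p|^2$. Strong convexity of the costs, with Eqs. (5) and (9), now gives

$$\begin{aligned}
|r|^2&\le(X^*\widehat a-q)\cdot r\\
&=e_1\cdot r-\eta^{-1}p\cdot(X\widehat w_i-u-e_2)\\
&\le e_1\cdot r+\eta^{-1}\big(p\cdot e_2-|p|^2\big)\\
&\le\tfrac12|e_1|^2+\tfrac12|r|^2+\frac{|e_2|^2}{4\eta}.
\end{aligned}$$

Therefore $|r|^2\le|e_1|^2+|e_2|^2/(2\eta)$.

Given the sampled neurons, each component of $e_1$ is an average of $P$ uncorrelated centered terms. Given the stimuli, each component of $e_2$ is an average of $M$ such terms. Because $z_j^2+\sigma^2\le2$,

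$$\mathbb E|e_1|^2\le\frac2P\Big(\mathbb E_s\alpha_i^2+\frac{\sigma^2}{\eta^2}\Big),\qquad \mathbb E|e_2|^2\le\frac2{MK}\sum_j(w^\circ_{ij})^2 .$$

Averaging over targets gives

$$\mathcal E(W^\circ)\le\frac{2\|\alpha\|^2}P+\frac{2\sigma^2}{\eta^2P}+\frac{\|W^\circ\|^2}{\eta M}. \tag{11}$$

By Eq. (10) and $\eta\ge\eta_0$, the right side is at most $C(\omega+\eta)$. Finally, $\mathcal E(\overline W)\le2\mathcal E(W^\circ)+2\|\overline W-W^\circ\|^2$, so Eqs. (8) and (10) prove the Proposition. ∎

## V. OPTIMIZED NETWORKS

### A. Predicting the weights

Call $W$ *$\varepsilon$-optimal* if

$$\mathcal L(W)+\lambda\Psi(W)\le\mathcal L(V)+\lambda\Psi(V)+\lambda\varepsilon$$

for every admissible $V$ with $\|V-W\|_{\rm op}\le\rho$. Global optimality is not required.

**Theorem 1.** *Let $W$ be robust and $\varepsilon$-optimal for some task, with $\Psi(W)\le B$. Then the rule (4) with $\eta=\eta_0$ satisfies*

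$$\mathcal E(W)\le C\Big[\varepsilon+\frac1P+\Big(\frac{\sigma^2}P\Big)^{1/3}+\frac1{\sqrt M}\Big].$$

*Proof.* For admissible $V$ within $\rho$ of $W$, robustness gives $\mathcal L(V)-\mathcal L(W)\le LG\|\Phi(Vz)-y\|$. Thus Eq. (6) holds with $\overline W=W$, and the Proposition applies. ∎

### B. Consequences for the solution space

We next return to the setting of Ref. [4], in which every neuron is recorded without noise. The solution space consists of the admissible $V$ with $\Phi(Vz(s_\mu))=y(s_\mu)$ for all $P$ random stimuli. It is convex and contains $W$. Let $W_{\min}$ be its cheapest member, and put $\Delta=\Psi(W)-\Psi(W_{\min})$.

**Corollary.** *Under the assumptions of Theorem 1, $\mathbb E\Delta\le C(\varepsilon+1/P)$. Every solution with $\Psi(V)\le\Psi(W)+\beta$ satisfies*

$$\|V-W_{\min}\|^2\le2(\Delta+\beta). \tag{12}$$

*Moreover, any $V$ with $\Psi(V)\le\Psi(W)$, whether or not it is a solution, satisfies*

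$$\|V-W\|^2\le C\big(\varepsilon+\|\Phi(Vz)-y\|\big). \tag{13}$$

*Proof.* Apply Section IV A, which does not use the condition $\eta\ge\eta_0$, with $\overline W=W$ and $\eta=1/P$. For a solution $V$, we have $b(Vz,Wz)=0$ at each sampled stimulus, because $\Phi$ is constant between the two drives. Convexity of $b$ in its first argument then gives, at those stimuli,

$$\alpha_i\,(Vz-W^\circ z)_i\ge\eta^{-1}b\big((W^\circ z)_i,(Wz)_i\big).$$

Let $\widehat q$ and $\widehat J$ be $q$ and $J$ with stimulus averages replaced by sample averages. We obtain

$$\Psi(V)\ge\Psi(W^\circ)+\frac1n\sum_{i,j}q_{ij}(v_{ij}-w^\circ_{ij})+\tfrac12\|V-W^\circ\|^2\ge\widehat J(W^\circ)-\tfrac12\|\widehat q-q\|^2 .$$

Now $J(W)=\Psi(W)$ and $\mathbb E\|\widehat q-q\|^2\le\|\alpha\|^2/P$. Hence $\mathbb E\Delta\le\omega+\|\alpha\|^2/(2P)$, and Eqs. (8) and (10) give the first claim. Equation (12) follows from strong convexity on the solution space.

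For Eq. (13), put $V_t=W+t(V-W)$, with $t\in[1/C,1/2]$ small enough for Eq. (6) to apply. Strong convexity gives $\Psi(V_t)\le\Psi(W)-t\|V-W\|^2/4$. Monotonicity of $\Phi$ gives $\|\Phi(V_tz)-y\|\le\|\Phi(Vz)-y\|$. Substituting both in Eq. (6) finishes the proof. ∎

Consider a group of $fn$ potential synapses, such as those joining two large populations. By Eq. (12), the sign of its mean weight is the same throughout the bounded solution space whenever the mean in $W_{\min}$ exceeds $\sqrt{2(\Delta+\beta)/f}$ in magnitude. This is certainty in the sense of Refs. [3,4], for groups rather than single synapses. Equation (13) supports their strategy of testing a model on held-out activity. In a near-optimal network, if $W_{\min}$ predicts held-out rates accurately, then its weights are accurate too.

### C. Limits on any prediction rule

**Theorem 2.** *Take $\Phi(u)=\max(u,0)$, $\psi_{ij}(v)=v^2/2$, $\rho=G=\lambda=B=1$, and $L=36$. Let the noise be Gaussian with variance $\sigma^2\le1$, and let $0\le\varepsilon\le1$. For every $P$ and $M$, and every rule that maps a target's measurements $(X,Y)$ to $M$ predictions, some network and task satisfy the assumptions of Theorem 1 and have $\mathcal E(W)\ge c(\varepsilon+\eta_0)$. Here $c>0$ is an absolute constant.*

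*Proof.* We construct optimal networks that the experiment cannot tell apart. Fix an integer $d\ge1$, put $h=1/(2d)$, and let $\theta\in\{\pm1\}^d$. There are $K=(4d)^d$ inputs, which form the pool of each of $K$ identical driven neurons. The $2d$ stimuli $(k,\pm)$ are equally likely. An input of type $g\in\{\pm1\}^d$ has rate

$$z_g(k,\pm)=(1\pm g_k)/2 .$$

In the *first family*, all types are equally common, and

$$w(g)=1+h\sum_k\theta_kg_k,\qquad y(k,\pm)=(1\pm h\theta_k)/2 .$$

In the *second family*, type $g$ has frequency $\prod_k[(1+h\theta_kg_k)/2]$, and

$$w(g)=1-\frac h{1-h^2}\sum_k\theta_k(g_k-h\theta_k).$$

Here $w$ has mean $1$ and $wg_k$ has mean $0$, so $y=1/2$ for every stimulus. All these networks satisfy Eq. (3) with $G=1$.

We claim that each is globally optimal for the task $\mathcal L(y')=36\|y'-y\|$. In both families, $w(g)=c_0+\sum_kc_kg_k$ with $|c_0|\le4/3$ and $|c_k|\le2/(3d)$. Thus $|w|\le2$, $\Psi(W)\le1$, and

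$$w(g)=\mathbb E_s[\alpha z_g],\qquad \alpha(k,\pm)=2c_0\pm2dc_k,\qquad |\alpha|\le4 .$$

Consider an alternative row $v$ that is cheaper than $w$. Its drive lies in $[-2,2]$. Since $y\ge1/4$, we have $|vz-y|\le9|\Phi(vz)-y|$. The saving is therefore at most

$$\frac1{2K}\sum_j(w_j^2-v_j^2)\le\frac1K\sum_jw_j(w_j-v_j)=\mathbb E_s[\alpha(y-vz)]\le36\,\mathbb E_s|\Phi(vz)-y| .$$

Summing over rows and applying the Cauchy–Schwarz inequality proves the claim.

Now choose $\theta$ uniformly, and help the rule by revealing the stimuli and the types of the sampled inputs. The signs $\theta_k$ are independent given the data. The expected posterior variance of $\theta_k$ is at least $1-T_k$, where $T_k$ is the total variation distance between the laws of the data for $\theta_k=\pm1$. Each weight is affine in $\theta$, with coefficients of magnitude at least $h$. Half of the neurons are driven, so if every $T_k\le1/2$, the mean of $\mathcal E(W)$ over $\theta$ is at least

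$$dh^2/4=1/(16d).$$

There are three ways to arrange $T_k\le1/2$. The last two use Pinsker's inequality, $T_k\le\sqrt{D/2}$, where $D$ is the relative entropy between the two laws.

1. In the first family, take $d=2P$. The probability that either stimulus with index $k$ is shown is at most $1/2$.
2. In the first family with $\sigma>0$, take $d=\lceil(P/\sigma^2)^{1/3}\rceil$. Then $D=(P/d)h^2/(2\sigma^2)\le1/8$.
3. In the second family, take $d=\lceil2\sqrt M\rceil$. Then $D=Mh\log\frac{1+h}{1-h}\le3Mh^2\le3/16$.

Finally, let every input have constant rate $1/2$. The argument above, with $\alpha=2$, shows that weights equal to $1$ are optimal. Change half of each row to $1+\sqrt\varepsilon$ and half to $1-\sqrt\varepsilon$. This preserves the response and adds cost $\varepsilon/4$. The measurements are then independent of the sampled weights, so $\mathcal E(W)\ge\varepsilon/2$. Taking the largest of the four bounds proves the theorem. ∎

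Stimuli and neurons thus play different roles. In the noiseless worst case, making full use of $P$ stimuli requires of order $P^2$ recorded neurons.

## VI. ENSEMBLES OF GOOD-ENOUGH NETWORKS

We now assume no optimization at all. Let $\nu$ be a known prior under which the weights are independent, with means in $[-1,1]$. We require that each function $\Lambda_{ij}(t)=\log\mathbb E_\nu e^{tw_{ij}}$ be finite, with $\Lambda_{ij}''\le1$. Every distribution on $[-1,1]$ qualifies, including binary and sign-constrained ones. When $K\ge N/2$, we also allow unbounded priors, such as the standard Gaussian.

The cost to use in Eq. (4) is

$$\psi_{ij}(v)=\sup_t\,[tv-\Lambda_{ij}(t)]. \tag{14}$$

It is strongly convex because $\Lambda_{ij}''\le1$, and it vanishes at the prior mean. A standard Gaussian prior gives $v^2/2$. A binary prior gives the entropy of Section II, and Eq. (5) then becomes a logistic formula for connection probabilities.

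The *ensemble* at criterion $\ell$ is $\nu$ conditioned on $\mathcal L(W)\le\ell$. The information per synapse needed to meet this criterion is

$$S(\ell)=-\frac1n\log\nu(\mathcal L\le\ell).$$

We call $\ell$ *regular* if

$$S(\ell)-S(\ell+x)\le x/\lambda\qquad\text{for all }x>0. \tag{15}$$

For every task, most criteria are regular when $\lambda$ is small. Indeed, if $S(\ell_0)\le B$, then $-dS$ is a measure of mass at most $B$ on $(\ell_0,\infty)$. By the Hardy–Littlewood maximal inequality, the irregular criteria above $\ell_0$ have total length at most $2\lambda B$.

We write $D(\cdot\|\cdot)$ for relative entropy and set

$$\delta=\Big(\frac{\log2N}K\Big)^{1/3}.$$

**Theorem 3.** *Suppose that $\ell$ is regular, $S(\ell)\le B$, and $\delta\le\rho/4$. Apart from a set of ensemble probability at most $2e^{-n\delta}$, the robust networks in the ensemble can be divided into finitely many classes with the following properties. Let $\pi$ be the prior conditioned on a class, and let $\overline W$ be its mean.*

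*(a) The mean is nearly the cheapest robust solution of the task. Specifically, $\mathcal L(\overline W)\le\ell+C\delta$, and $\Psi(\overline W)\le\Psi(V)+C\delta$ for every robust $V$ with $\mathcal L(V)\le\ell$.*

*(b) Every member $W$ has $\|W-\overline W\|_{\rm op}\le\delta$. The synapses are nearly independent, in that $D(\pi\|Q)\le Cn\delta$ for a product distribution $Q$ with mean $\overline W$.*

*(c) Applied to a recording from any member, the rule (4) with $\eta=\max(\eta_0,\delta)$ satisfies $\mathcal E(\overline W)\le C(\eta_0+\delta)$.*

*(d) Let $W\sim\pi$, and let $Z$ be any data whose mutual information with $W$ is at most $\kappa n$. Every predictor $V(Z)$ satisfies*

$$\mathbb E\|V(Z)-W\|^2\ge\mathbb E\|\overline W-W\|^2-2\kappa-C\delta .$$

For threshold-linear neurons with priors supported in $[-1+2\rho,1-2\rho]$, every admissible network is robust with $G=1/\rho$ (Methods). The theorem then describes the whole ensemble.

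We prove it in three steps.

### A. Cheap weights imply many successful networks

For admissible $V$, there is a product distribution $\nu^V$ with mean $V$ and $D(\nu^V\|\nu)=n\Psi(V)$. To construct it, tilt each prior by the factor $e^{tw}$ for which $\Lambda_{ij}'(t)=v_{ij}$. If $v_{ij}$ is an endpoint of the convex hull of the support, finite cost means that it is an atom, and we use the point mass there. A sample $W'\sim\nu^V$ is almost surely admissible, and $\Lambda_{ij}''\le1$ gives

$$\mathbb E\,e^{t(w'_{ij}-v_{ij})}\le e^{t^2/2}\qquad\text{for all }t. \tag{16}$$

Since $\delta\le1/4$, matrix concentration [Eq. (22) in the Methods] yields

$$\Pr\big(\|W'-V\|_{\rm op}>\delta\big)\le(2N)^{1-1/(2\delta)}\le4\cdot2^{-1/\delta}\le\delta .$$

Now let $U$ be robust, suppose that $\|V-U\|_{\rm op}\le3\rho/4$, and put

$$x=LG\big(\|\Phi(Vz_U)-y_U\|+\delta\big).$$

By Eq. (3), $\mathcal L(W')\le\mathcal L(U)+x$ with probability at least $1-\delta$. For any event $E$, the data processing inequality gives $D(\nu^V\|\nu)\ge\nu^V(E)\log[1/\nu(E)]-\log2$. As $1/n\le\delta$, we find

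$$(1-\delta)\,S(\mathcal L(U)+x)\le\Psi(V)+\delta. \tag{17}$$

Taking $V=U$ shows that $S(\ell)$ is bounded whenever some robust network of bounded cost beats the criterion by $LG\delta$.

If $\mathcal L(U)\le\ell$, then Eq. (17) also holds with $S(\ell+x)$ on the left, because $S$ is nonincreasing. Using $S(\ell+x)\le B$ and regularity, we obtain

$$S(\ell)\le\Psi(V)+R\,\|\Phi(Vz_U)-y_U\|+C\delta. \tag{18}$$

### B. Probable classes have cheap means

Let $W_0$ be the prior mean. Equation (16) implies $\mathbb E_\nu\exp[(w_{ij}-w_{0,ij})^2/4]\le\sqrt2$. By Markov's inequality,

$$\nu\big(\|W-W_0\|^2>4(B+2)\big)\le e^{-n(B+1)} .$$

This event has ensemble probability at most $e^{-n}$, and we discard it.

The remaining networks lie in a ball of ordinary Euclidean radius $C\sqrt n$. By Eqs. (22) and (23), this ball can be covered by at most

$$\exp\Big(Cn\,\frac{\log2N}{K\delta^2}\Big)=e^{C_1n\delta}$$

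closed balls of radius $\delta/2$ in the operator norm. Assign each remaining robust network with $\mathcal L\le\ell$ to the first ball that contains it. This defines the classes.

Discard every class whose ensemble probability is below $e^{-(C_1+1)n\delta}$. Their total probability is at most $e^{-n\delta}$. Each remaining class $\mathcal C$ satisfies

$$D(\pi\|\nu)=-\log\nu(\mathcal C)\le n\,[S(\ell)+C\delta].$$

Its mean lies in its covering ball, so $\|W-\overline W\|_{\rm op}\le\delta$ for all $W\in\mathcal C$.

Each coordinate of $\overline W$ is either interior to the convex hull of the prior's support, or an endpoint atom on which that coordinate of $\pi$ is concentrated. Thus $\overline W$ is admissible. Put $Q=\nu^{\overline W}$. The function $\log(dQ/d\nu)$ is affine on the support of $Q$, and $\pi$ and $Q$ have the same mean. Consequently $D(\pi\|\nu)=D(\pi\|Q)+n\Psi(\overline W)$, and

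$$\frac1nD(\pi\|Q)+\Psi(\overline W)\le S(\ell)+C\delta. \tag{19}$$

### C. From the ensemble to predictions

Combining Eqs. (18) and (19) gives

$$\frac1nD(\pi\|Q)+\Psi(\overline W)\le\Psi(V)+R\,\|\Phi(Vz_U)-y_U\|+C\delta. \tag{20}$$

This holds for every robust $U$ with $\mathcal L(U)\le\ell$ and every admissible $V$ within $3\rho/4$ of it. Parts (a)–(c) follow from three choices.

First, $U=V$ gives the cost bound in (a). The loss bound follows by applying Eq. (3) at any member $W$, since $\|\Phi(\overline Wz)-y\|\le\delta$.

Second, $U=W$ and $V=\overline W$ give $D(\pi\|Q)\le Cn\delta$, which completes (b).

Third, take $U=W$ and any admissible $V$ within $\rho/2$ of $\overline W$. Dropping the relative entropy from Eq. (20) leaves Eq. (6) with $\varepsilon=C\delta$. Also, $\Psi(\overline W)\le C$ by Eq. (19). The Proposition therefore proves (c).

For (d), let $\pi_Z$ be the law of $W$ given $Z$, and let $W_Z$ be its mean. Apply the variational inequality $D(\pi_Z\|Q)\ge\mathbb E_{\pi_Z}F-\log\mathbb E_Qe^F$ to linear functions $F$. With Eq. (16), it gives $D(\pi_Z\|Q)\ge n\|W_Z-\overline W\|^2/2$. Hence

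$$\frac n2\,\mathbb E\|W_Z-\overline W\|^2\le\mathbb E\,D(\pi_Z\|Q)=I(W;Z)+D(\pi\|Q)\le n(\kappa+C\delta). \tag{21}$$

The best predictor is $W_Z$, and its mean squared error is $\mathbb E\|W-\overline W\|^2-\mathbb E\|W_Z-\overline W\|^2$. This proves (d) and completes the proof of Theorem 3. ∎

### D. What larger experiments can add

Suppose that we record all $N$ neurons during $T$ random stimuli, with independent Gaussian noise of variance $\sigma^2>0$. A rate in $[0,1]$ has variance at most $1/4$, so each measurement conveys at most $1/(8\sigma^2)$ nats. Thus $\kappa\le T/(8\sigma^2K)$.

Write $\tau^2=\mathbb E_\pi\|W-\overline W\|^2$ for the variance of the fluctuations. By (c) and the triangle inequality, the small experiment predicts the actual weights with root-mean-square error at most $\tau+C\sqrt{\eta_0+\delta}$. By (d), no analysis of the whole-brain experiment has mean squared error below $\tau^2-T/(4\sigma^2K)-C\delta$.

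Accuracy therefore has a plateau when $K\gg\log N$. A recording of fixed size comes close to it, and improving on it by a fixed amount takes at least of order $\sigma^2K$ trials.

The unpredictable fluctuations do not affect connectivity between large populations. For any sets of neurons $I_1$ and $I_2$, part (b) gives

$$\frac1n\Big|\sum_{i\in I_1}\ \sum_{j\in I_2\cap\mathcal A_i}(w_{ij}-\overline w_{ij})\Big|\le\delta .$$

## VII. DISCUSSION

We have shown that near-optimality and typicality both make robust mean-field networks predictable from small recordings. Both lead to Eq. (6), and hence to the wiring rule in Eq. (9). They differ in the scatter around the prediction. In a near-optimal network, the weights themselves follow the rule. In a typical good-enough network, their means follow it, and the residuals are nearly independent. Function-linked connectomes could therefore test these hypotheses, for a given cost or prior, without anyone knowing what the circuit is for.

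These results do not conflict with the known biases caused by hidden neurons [1]. Activity alone does not identify the weights of an arbitrary network, as the $\varepsilon$ term in Theorem 2 illustrates. Under either principle, however, inputs with similar tuning and the same cost have similar mean weights. The recorded neurons can then stand in for the unrecorded ones.

Several restrictions matter. Our bounds are averages over synapses, and they do not certify any particular connection. The cost or prior must be specified, neurons must be sampled fairly from the target's pool, and stimuli must come from the distribution on which the task is defined. The constants grow with the sensitivity $LG/\lambda$, so finely tuned or nearly unstable circuits can need much more data. The mean-field scaling excludes balanced networks with weights of order $K^{-1/2}$. We have proved sharpness only for optimized networks, and we do not know the best dependence on $K$ in Theorem 3. We have not tested the rule on biological data.

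## VIII. METHODS

### A. Robust networks

Let $W_r$ be the block of $(w_{ij}/K)$ that connects driven neurons. Suppose that the eigenvalues of its symmetric part are at most $1-2\rho$. This condition allows large negative eigenvalues and strong antisymmetric interactions. We show that Eq. (3) holds with $G=2+\|W\|_{\rm op}/\rho$.

Fix a stimulus and weights $V$ with $\|V-W\|_{\rm op}\le\rho$. Let $F(y)=y-\Phi(V_ry+\iota)$, where $\iota$ is the drive from the input neurons. For two rate vectors, put $r=F(y)-F(y')$ and $p=y-y'-r$. The assumptions on $\Phi$ give

$$|p|^2\le p\cdot V_r(p+r)\le(1-\rho)|p|^2+\|V\|_{\rm op}\,|p|\,|r| .$$

Hence $|y-y'|\le G|F(y)-F(y')|$. The continuous map $F$ is thus injective with closed range, so it is onto by invariance of domain. It follows that the steady state exists and is unique. Comparing it with the response of $W$ gives Eq. (3).

In particular, suppose that $\Phi$ is threshold-linear and all weights have magnitude at most $1-2\rho$. Then $\|W\|_{\rm op}\le1-2\rho$, and Eq. (1) forces all rates to lie in $[0,1]$. Such a network is robust with $G=1/\rho$.

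For a feedforward architecture with $k$ driven layers, propagating errors layer by layer gives Eq. (3) with $G=\sum_{m<k}(\|W\|_{\rm op}+\rho)^m$.

### B. Two standard inequalities

Let $\Xi$ be an array of independent centered weights with $\mathbb Ee^{t\Xi_{ij}}\le e^{t^2/2}$ for all $t$. It has at most $K$ entries in each row and column. The matrix Laplace transform method [18], applied to its symmetric dilation, gives

$$\Pr(\|\Xi\|_{\rm op}>t)\le2Ne^{-Kt^2/2},\qquad \mathbb E\|\Xi\|_{\rm op}\le\sqrt{\frac{2\log2N}K}. \tag{22}$$

We also use the dual Sudakov inequality [19]. Let $\|\cdot\|_*$ be any norm on $\mathbb R^k$, and let $\zeta$ be a standard Gaussian vector. A Euclidean ball of radius $r$ can be covered by at most

$$\exp\big[c\,r^2(\mathbb E\|\zeta\|_*)^2/t^2\big] \tag{23}$$

balls of radius $t$ in that norm, where $c$ is an absolute constant.
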